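# Inference on Heterogeneous Treatment Effects Can Be More Accurate Than Learning Them: A Three-Halves Law for Generic Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generic machine learning inference in randomized experiments describes a learned proxy of the conditional average treatment effect (CATE). It therefore understates the true heterogeneity by the mean squared error of the proxy. We show that this loss can be reduced by a polynomial factor without giving up agnostic validity, and we find the best possible reduction. Take any bounded learner that has bias $b$ when trained on $k$ observations. With samples of size $n$, the best proxy has worst-case error of order $b^2+k/n$. We estimate the variance of the true CATE, and every smooth feature of its distribution, with error of order $b^2+(k/n)^{3/2}+n^{-1/2}$, and we prove that no procedure does better in the worst case. The associated lower confidence bound for the variance is valid for every learner, consistent or not. The result also covers average effects in observational studies, where it relaxes the usual $n^{-1/4}$ requirement on the sampling noise of the averaged learner to $n^{-1/6}$. For kernel methods we give an agnostic procedure that uses no sample splitting. It improves the worst-case error from $\sqrt{m/n}$ to $m/n+n^{-1/2}$ when the CATE has squared kernel norm $m$, for every bounded kernel and every covariate distribution.

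## 1. Introduction

A researcher who has run an experiment with a rich baseline survey usually wants to know how much the effect varies across units. Chernozhukov, Demirer, Duflo and Fernández-Val (2025), henceforth CDDF, made machine learning (ML) safe for this purpose. They train a proxy of the CATE on one part of the data and study it on the other. The inference is valid however poor the proxy is.

The price is that the conclusions concern the proxy. The heterogeneity it explains falls short of the true heterogeneity by its mean squared error, which in high dimensions is typically much larger than the sampling error $n^{-1/2}$. In their concluding section, CDDF leave open whether the loss from sample splitting is real, since they know of no equally agnostic method that avoids it. Later work suggests that nothing more can be done: given only a fitted function and a bound on its error, the squared error is an unavoidable cost (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024).

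A researcher, however, has an algorithm and can run it many times. Running it on blocks of $k$ observations and averaging, as subsampled forests do, gives a proxy with squared bias $b^2$ and variance at most of order $k/n$. Our main result is that the same runs support inference on the true CATE in which this variance term is raised to the power $3/2$. This holds for every bounded algorithm, with no smoothness, sparsity, linearity or stability condition. The exponent cannot be improved. For kernel methods one can go further and avoid sample splitting altogether.

The table compares worst-case errors for the variance of the CATE, omitting constants and the common term $n^{-1/2}$.

| Setting | Best possible proxy | This paper |
|---|---|---|
| Any bounded learner with bias $b$ at sample size $k$ | $b^2+k/n$ | $b^2+(k/n)^{3/2}$, which is optimal |
| Any bounded kernel, squared norm $m\le n$ | $\sqrt{m/n}$ | $m/n$ |
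| Hölder smoothness $\beta\le d/2$, any covariate law on $[0,1]^d$ | $n^{-2\beta/(2\beta+d)}$ | $n^{-2\beta/d}\log^4 n$ |

The conditions in the first column govern only accuracy. Our lower confidence bounds remain valid whatever the bias, norm or smoothness. For measuring the amount of heterogeneity, the loss that CDDF asked about is therefore real, and it can be polynomially large.

Section 2 gives the framework and reviews related work. Section 3 contains the main results, and Section 4 turns them into confidence bounds. Section 5 treats kernel methods, and Section 6 concludes. Proofs are in the Appendix.

## 2. The Agnostic Framework

### 2.1. Model and Target Parameters

We observe i.i.d. copies of an outcome $Y$, a binary treatment $D$ and covariates $Z$ in an arbitrary measurable space. Treatment is randomized given $Z$, with known propensity score $p(Z)$ bounded away from zero and one. The CATE is $s_0(Z)=\mathrm E[Y(1)-Y(0)\mid Z]$. The signal
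$$
U=\frac{D-p(Z)}{p(Z)(1-p(Z))}\,Y
$$
satisfies $\mathrm E[U\mid Z]=s_0(Z)$. This remains true if a fixed baseline prediction is first subtracted from $Y$. We assume that the outcome is bounded and choose units so that $|U|\le1$.

Let $\tau=\mathrm E s_0(Z)$. Our leading target is the amount of heterogeneity,
$$
V=\operatorname{Var}s_0(Z).
$$
It is a fixed number that depends neither on a split nor on an ML method. Its influence function is
$$
\psi=(U-\tau)^2-(U-s_0(Z))^2-V .
$$
Thus $V+\mathbb E_n\psi$ is the estimator of an oracle who can use $s_0$ as the proxy. Here $\mathbb E_n$ averages over a main sample of size $n$. We write $\langle f,g\rangle_n=\mathbb E_n[fg]$, with norm $\|\cdot\|_n$, and identify functions with their vectors of values in that sample.

### 2.2. What a Proxy Can Certify

For a proxy $S$, CDDF measure the heterogeneity explained by its best linear predictor (BLP) with
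$$
\Lambda(S)=\frac{\operatorname{Cov}(s_0(Z),S(Z))^2}{\operatorname{Var}S(Z)}
=V-\min_{c_1,c_2}\mathrm E\big[s_0(Z)-c_1-c_2S(Z)\big]^2. \tag{2.1}
$$
Here $S$ is held fixed, and $\Lambda(S)=0$ if $S$ is constant. A lower confidence bound for $\Lambda(S)$ is also one for $V$. It has a built-in shortfall $V-\Lambda(S)$ that no amount of validation data removes.

We call a procedure *agnostic* if it is valid for every law of the data and every learner. Agnostic inference on $V$ is essentially one-sided, because a rapidly oscillating CATE cannot be told apart from noise (see Donoho, 1988, and Barber, 2020, for results of this kind). The question is how small the shortfall can be made.

### 2.3. The Approach

We construct estimators in which every error that depends on the quality of the learner has a known sign.

**Definition 2.1 (One-Sided Expansion).** An estimator $\hat V$ with fitted values $\hat s\in\mathbb R^n$ has a *one-sided expansion with constants* $(g,r,e)$ if
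$$
\hat V=V+\mathbb E_n\psi-\Gamma+\rho,\qquad \|\hat s-s_0\|_n^2\le 8\Gamma+\zeta, \tag{2.2}
$$
for random variables with $\Gamma\ge0$, $\zeta\ge 0$, $\mathrm E\Gamma\le g$, $\mathrm E|\rho|\le r$ and $\mathrm E\zeta\le e$.

In our results $r$ and $e$ are known numbers, while $g$ depends on the unknown bias. Since $\Gamma\ge0$, bias can only make a lower bound more conservative. The second relation in (2.2) is used for standard errors.

### 2.4. Relationship to the Literature

Wager (2024), Imai and Li (2025) and Fava (2025, 2026) improve the validation step of CDDF. Their targets remain features of proxies. Levy et al. (2021) and Sanchez-Becerra (2023) target $V$ itself under rate conditions on the estimated CATE. The floodgate bounds of Zhang and Janson (2020) for variable importance are valid for any fitted function and have a shortfall governed by its mean squared error, as in (2.1).

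It is classical that quadratic functionals can be estimated faster than this in structured models (Bickel and Ritov, 1988; Birgé and Massart, 1995). Kong and Valiant (2018) and Jiao et al. (2017) give related results for linear and discrete models. Higher-order influence functions achieve such gains by using a basis or kernel that captures the error of the first stage (Robins et al., 2008; Liu et al., 2017; Liu, Mukherjee and Robins, 2020; Chernozhukov and Shi, 2026).

The closest work is on double cross-fitting, which multiplies residuals from independently trained, undersmoothed fits (Newey and Robins, 2018; McClean et al., 2024). We borrow that idea. Its known rate improvements use the structure of particular linear smoothers, and by itself it gives no worst-case gain for a general learner (Comment 3.1). We combine it with a regression on further independent runs. The potential argument behind this step is of the kind used in adaptive column sampling (Deshpande et al., 2006) and correlation rounding (Barak, Raghavendra and Steurer, 2011). To our knowledge, the resulting guarantee for all learners and the matching lower bound are new.

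The estimator of Section 5 is a quadratic form with zero diagonal, as in the leave-out estimators of Kline, Saggio and Sølvsten (2020). What we add is a matrix scaling that also fixes the sign of the bias.

## 3. Main Estimation Results for a Generic Learner

**Definition 3.1 (Learner and Bias).** A *learner with block size* $k$ is any measurable, possibly randomized, map from $k$ observations to a function $S$ with $|S(z)|\le1$. Its mean is $\bar S(z)=\mathrm E S(z)$, and its *bias* $b$ is given by
$$
b^2=\mathrm E\big[\bar S(Z)-s_0(Z)\big]^2 .
$$

A single run may be very noisy, as a fully grown tree is. Only the mean enters $b$. The average of $\lfloor n/k\rfloor$ independent runs has mean squared error at most $b^2+1/\lfloor n/k\rfloor$.

### 3.1. The Variance of the CATE

We have an auxiliary sample and a main sample, each of size $n$. Let $1\le k\le n/6$ and put
$$
L=\big\lfloor\min\{n/(3k),\,n^{2/5}\}\big\rfloor\ge2 .
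$$

**Algorithm 3.1 (Cross-Products of Regression Residuals).**

1. Train the learner on $2L$ disjoint blocks of the auxiliary sample, obtaining $S_1,\dots,S_{2L}$.
2. For $j=0,\dots,L-1$, let $Q_j$ be the matrix that returns the residuals of a least squares regression on $S_1,\dots,S_j$ in the main sample. Set $Q_0=I$.
3. With $l,l'$ ranging over $\{L+1,\dots,2L\}$, compute
$$
T(U;S_1,\dots,S_{2L})=\|U\|_n^2-\frac1L\sum_{j=0}^{L-1}\frac{1}{L(L-1)}\sum_{l\ne l'}\big\langle Q_j(U-S_l),\,Q_j(U-S_{l'})\big\rangle_n . \tag{3.1}
$$
4. Report $\hat V=T-(\mathbb E_nU)^2$ and $\hat s=U-L^{-2}\sum_{j}\sum_lQ_j(U-S_l)$.

**Theorem 3.1 (Three-Halves Law).** *For every law of the data and every learner, Algorithm 3.1 has a one-sided expansion with*
$$
g=b^2+3L^{-3/2},\qquad r=6L^{-3/2},\qquad e=11/L .
$$
*In particular, for an absolute constant $C$,*
$$
\mathrm E|\hat V-V|\le b^2+C\big\{(k/n)^{3/2}+n^{-1/2}\big\}.
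$$

**Comment 3.1 (Why Both Steps Are Needed).** Cross-products of independent runs remove the learner's variance on average. They still fluctuate if its noise lies in a few directions. For a learner that returns $s_0\pm f$ with a random sign, their error has order $1/L$, which is no better than averaging. Such directions, however, are revealed by other runs and can be regressed out. The proof shows that after about $L$ regressors the remaining noise must be spread over many directions. This gains a factor $L^{-1/2}$. Regression alone only produces another proxy, and Theorem 3.3(ii) shows that this is not enough.

### 3.2. Smooth Features of the CATE

The same gain holds for general features. We allow a vector signal $U\in\mathbb R^q$ with $\mathrm E[U\mid Z]=s_0(Z)$, where $U$ and the learner take values in the Euclidean unit ball. Inner products and the bias are defined with the Euclidean norm. Consider
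$$
\theta=\mathrm E\,\Psi(s_0(Z),Z).
$$
Assume that $\Psi(\cdot,z)$ is three times continuously differentiable on the ball, and that it and its first three derivatives are bounded by one in operator norm. Other bounds are handled by rescaling $\Psi$.

Let $S^0$ be the average of $L$ further runs on fresh blocks. Write the Hessian $G(z)=\nabla^2\Psi(S^0(z),z)$ as $B_+(z)^2-B_-(z)^2$, where $B_\pm$ are the square roots of its positive and negative parts. Using (3.1), define
$$
T_\pm=T\big(B_\pm(U-S^0);\,B_\pm(S_1-S^0),\dots,B_\pm(S_{2L}-S^0)\big),
$$
$$
\hat\theta=\mathbb E_n\big[\Psi(S^0,Z)+\nabla\Psi(S^0,Z)'(U-S^0)\big]+\tfrac12(T_+-T_-).
$$

**Theorem 3.2 (Smooth Features).** *There is an absolute constant $C$ such that, for every law, learner and $\Psi$ as above,*
$$
\mathrm E\Big|\hat\theta-\mathbb E_n\big[\Psi(s_0,Z)+\nabla\Psi(s_0,Z)'(U-s_0)\big]\Big|\le C\,(b^2+L^{-3/2}).
$$
*Hence $\mathrm E|\hat\theta-\theta|\lesssim\delta_n:=b^2+(k/n)^{3/2}+n^{-1/2}$. If $b=o(n^{-1/4})$ and $k=o(n^{2/3})$, then $\hat\theta$ differs from the oracle estimator by $o_P(n^{-1/2})$.*

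**Comment 3.2 (Sorted Effects and Classification Analysis).** CDDF report the average effects (GATES) and characteristics (CLAN) of groups defined by the proxy. For groups defined by fixed cutoffs on the true CATE, these parameters are ratios of increments of
$$
F(t)=\mathrm E[X\,1\{s_0(Z)\le t\}],
$$
where $X$ is $1$, $s_0(Z)$ or a bounded characteristic. Suppose $F$ has $\nu$ bounded derivatives on $\mathbb R$. Smoothing the indicator with a smooth kernel of order $\nu$ and bandwidth $h$ changes $F(t)$ by $O(h^\nu)$ and gives derivatives of size $O(h^{-3})$. Theorem 3.2 then estimates $F(t)$ at rate $\delta_n^{\nu/(\nu+3)}$. The smoothness here concerns the one-dimensional distribution of effects, not the map $z\mapsto s_0(z)$.

**Comment 3.3 (Observational Studies).** Take $U$ proportional to $(D,DY,(1-D)Y)$. Under unconfoundedness the average treatment effect is the mean of
$$
\frac{\mathrm E[DY\mid Z]}{\mathrm E[D\mid Z]}-\frac{\mathrm E[(1-D)Y\mid Z]}{1-\mathrm E[D\mid Z]} .
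$$
Under a known overlap bound this extends to a smooth $\Psi$, so Theorem 3.2 applies with an unknown propensity score. The usual guarantee for debiased ML (Chernozhukov et al., 2018), applied to the averaged learner, asks that both $b$ and $\sqrt{k/n}$ be $o(n^{-1/4})$. Here $\sqrt{k/n}$ need only be $o(n^{-1/6})$. This does not conflict with the structure-agnostic lower bounds, which supply one fitted function and say nothing about its bias.

### 3.3. Optimality

By an *instance* we mean a finite covariate space, a learner with block size $k$, and a family $\mathcal P$ of experiments with two-valued outcomes and $p(Z)=1/2$. The procedures below may know the instance and use all $2n$ observations in any way.

**Theorem 3.3 (The Exponents $3/2$ and $1$ Are Sharp).** *There is an absolute constant $c>0$ such that the following holds for all $1\le k\le n/6$ and $b\in[0,1]$.*

*(i) There is an instance, with bias at most $b$ throughout $\mathcal P$, in which every estimator $\tilde V$ satisfies*
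$$
\max_{P\in\mathcal P}\mathrm E_P|\tilde V-V|\ge c\,\big\{b^2+(k/n)^{3/2}+n^{-1/2}\big\}.
$$

*(ii) There is an instance, with bias at most $b$ throughout $\mathcal P$, in which every data-dependent proxy $\tilde S$ satisfies*
$$
\max_{P\in\mathcal P}\mathrm E_P\big[V-\Lambda(\tilde S)\big]\ge c\,\{b^2+k/n\}.
$$

Theorems 3.1 and 3.3(i) determine the minimax rate for black-box learners up to constants. Part (ii) shows that no choice, tuning or aggregation of proxies matches it in general.

## 4. Agnostic Inference Methods

Let $\hat\sigma$ be the sample standard deviation of $(U_i-\mathbb E_nU)^2-(U_i-\hat s_i)^2$, with $\hat s_i$ truncated to $[-1,1]$. Let $\sigma_\psi^2=\mathrm E\psi^2$, and let $z$ be the $1-\alpha$ quantile of the standard normal law, where $\alpha<1/2$.

**Theorem 4.1 (Confidence Bounds).** *Suppose $\hat V$ has a one-sided expansion with constants $(g,r,e)$.*

*(i) The bound $\underline V=\hat V-4/\sqrt{\alpha n}-2r/\alpha$ satisfies*
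$$
\mathrm P(\underline V\le V)\ge1-\alpha,\qquad \mathrm E(V-\underline V)_+\le g+C_\alpha(r+n^{-1/2}),
$$
*where $C_\alpha$ depends only on $\alpha$.*

*(ii) Fix any $c_0>0$. Along every sequence of laws and estimators with $\sqrt n\,r\to0$ and $e\to0$,*
$$
\liminf_n\ \mathrm P\big(\hat V-z\,\max(\hat\sigma,c_0)/\sqrt n\le V\big)\ge1-\alpha .
$$

*(iii) If in addition $\sqrt n\,g\to0$, then $\hat V=V+\mathbb E_n\psi+o_P(n^{-1/2})$ and $\hat\sigma=\sigma_\psi+o_P(1)$. The two-sided Wald interval is then asymptotically exact whenever $\sigma_\psi$ stays away from zero.*

For Algorithm 3.1, part (ii) requires only $k=o(n^{2/3})$, which the researcher controls. It places no condition on the bias and allows $V=0$.

**Comment 4.1 (Multiple Splits).** Swap the two samples, and average the estimates and fitted values over any number of random half-splits and their swaps. By linearity and convexity, (2.2) still holds with the same $(g,r,e)$, and $\mathbb E_n$ becomes the average over all $2n$ observations. Theorem 4.1 therefore applies to the aggregate with sample size $2n$. The concentration conditions (R2) and (R3) of CDDF are not needed, because neither the target nor the leading term depends on the split.

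## 5. Further Consideration: Kernel Methods Without Sample Splitting

The barrier of Theorem 3.3 concerns black boxes. We now open the box for one large class of methods. Let $K$ be any positive semidefinite kernel with $K(z,z)\le1$, and let $\|\cdot\|_K$ be the norm of its reproducing kernel Hilbert space. In this section $n$ is the size of the whole sample, and $\mathbf K$ is the matrix with entries $K(Z_i,Z_j)$.

**Lemma 5.1 (Balancing).** *For each $\gamma\in(0,1/2]$ there is a unique $\lambda\in\mathbb R^n$ such that*
$$
R=(\gamma\mathbf K+\operatorname{diag}\lambda)^{-1}
$$
*is positive definite and has unit diagonal. It minimizes the convex function $\sum_i\lambda_i-\log\det(\gamma\mathbf K+\operatorname{diag}\lambda)$, and every $\lambda_i\ge1-\gamma$.*

Define
$$
\hat s=(I-R)U,\qquad \hat V=\langle U,\hat s\rangle_n-(\mathbb E_nU)^2 . \tag{5.1}
$$
Since $R$ has unit diagonal, $\hat s_i$ does not use $U_i$, so the noise creates no bias in $\langle U,\hat s\rangle_n$ under any heteroskedasticity. Since $R$ is positive definite, misspecification can only bias it downward.

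**Theorem 5.1 (Agnostic Inference Without Splitting).** *For every kernel and every law of the data, (5.1) has a one-sided expansion with*
$$
g=\inf_f\Big\{2\,\mathrm E[s_0(Z)-f(Z)]^2+\frac{\|f\|_K^2}{\gamma n}\Big\}+\frac3n,\qquad
r=2\sqrt{\frac\gamma n}+\frac2n,\qquad e=4\gamma+\frac{16}n .
$$

Thus Theorem 4.1(i) applies for every $\gamma$, and Theorem 4.1(ii) applies whenever $\gamma\to0$. If $\|s_0\|_K^2\le m$ and $\gamma=1/2$, the shortfall is $O(m/n+n^{-1/2})$. Proxies cannot match this.

**Theorem 5.2 (The Loss from Using a Proxy).** *Let $n\ge16$ and $1\le m\le n$. There is a kernel and a family $\mathcal P$ of experiments with $\|s_0\|_K^2\le m$ such that every proxy $\tilde S$ built from $n$ observations satisfies*
$$
\max_{P\in\mathcal P}\mathrm E_P[V-\Lambda(\tilde S)]\ge\tfrac1{16}\sqrt{m/n}.
$$

**Corollary 5.1 (Smooth Effects, Arbitrary Covariates).** *There is a kernel on $[0,1]^d$, depending only on $d$, with the following property. Take $\gamma=1/\log n$ and $n\ge8$. If $s_0$ lies in a Hölder ball of order $\beta\le d/2$, then $g\le Cn^{-2\beta/d}\log^4n$ for every covariate distribution, where $C$ depends only on the ball. Consequently Theorem 4.1(iii) applies for every $\beta>d/4$.*

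A proxy can be guaranteed squared error $o(n^{-1/2})$ only when $\beta>d/2$ (Stone, 1982). The threshold $d/4$ is the classical limit for root-$n$ estimation of quadratic functionals. Here it is reached without knowing $\beta$ and without requiring that $Z$ have a density.

**Comment 5.1 (Learned Kernels).** The kernel may come from any ML method trained on separate data, for example the leaf-sharing frequencies of a forest. Theorem 5.1 then holds conditionally on those data.

## 6. Conclusion and Extensions

Agnostic inference need not stop at features of a proxy. For every bounded learner, the variance of the true CATE can be bounded from below with the worst-case variance term $k/n$ replaced by $(k/n)^{3/2}$, and this is the best possible. For kernel methods the same kind of inference needs no sample splitting.

The results have limits. They reduce the cost of variance and not of bias, so they favor undersmoothed learners. The constants in the finite-sample bound are conservative, and we have not studied numerical performance. One-sided validity under arbitrary bias is proved for $V$, whereas inference on general features through Theorem 3.2 requires the bias to be small. Finally, the learner in Theorem 3.3 depends heavily on single observations. Whether all stable learners allow an exponent larger than $3/2$ remains open.

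## Appendix A. Proofs for Section 3

Formula (3.1) makes sense in any finite-dimensional inner product space, with $Q_j$ the projection onto the orthogonal complement of the first $j$ regressors. Both upper bounds follow from one lemma.

**Lemma A.1.** *Let $2\le L\le n^{2/5}$. Let $u=s+\varepsilon$, where $s$ is fixed, $\mathrm E\varepsilon=0$ and $\mathrm E\langle f,\varepsilon\rangle^2\le\sigma^2\|f\|^2/n$ for all $f$. Let $x_1,\dots,x_{2L}$ be i.i.d., independent of $\varepsilon$, with $\|x_l\|\le\sigma$ and mean $\mu$. Then*
$$
T(u;x_1,\dots,x_{2L})=\|s\|^2+2\langle s,\varepsilon\rangle-\Gamma_0+\rho,
$$
*where $\Gamma_0\ge0$, $\mathrm E\Gamma_0\le\|s-\mu\|^2+2\sigma^2L^{-3/2}$ and $\mathrm E|\rho|\le6\sigma^2L^{-3/2}$. The fitted values satisfy $\|\hat s-s\|^2\le4\Gamma_0+\zeta$, where $\zeta\ge0$ and $\mathrm E\zeta\le11\sigma^2/L$.*

*Proof.* By scaling, take $\sigma=1$. Let $\Sigma$ be the covariance operator of $x_1$, and let $\Omega\succeq\Sigma$ be its second moment operator. Put $h_j=\|Q_j\Omega Q_j\|_F$, where $\|\cdot\|_F$ is the Hilbert–Schmidt norm. Then $\|Q_j\Sigma Q_j\|_F\le h_j$.

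*Step 1: the remaining noise is spread out.* Let $x=x_{2L}$ and $j<L$. One Gram–Schmidt step gives, with $0/0=0$,
$$
\|Q_jx\|^2-\|Q_{j+1}x\|^2=\frac{\langle Q_jx_{j+1},x\rangle^2}{\|Q_jx_{j+1}\|^2}\ge\langle Q_jx_{j+1},x\rangle^2 .
$$
Given $x_1,\dots,x_j$, the right side has mean $h_j^2$. The left sides sum to at most $\|x\|^2\le1$. Hence $\sum_{j<L}\mathrm Eh_j^2\le1$, and by Cauchy–Schwarz
$$
\frac1L\sum_{j<L}\mathrm Eh_j\le L^{-1/2}. \tag{A.1}
$$

*Step 2: decomposition.* Put $w=s-\mu$ and $\xi_l=x_l-\mu$, so that $u-x_l=w+\varepsilon-\xi_l$. With $l,l'>L$, define
$$
\bar\xi=\frac1L\sum_l\xi_l,\qquad W_j=\frac1{L(L-1)}\sum_{l\ne l'}\langle Q_j\xi_l,\xi_{l'}\rangle,\qquad \Pi_j=I-Q_j .
$$
Then $T$ is the average over $j$ of
$$
T_j=\|u\|^2-\|Q_j(w+\varepsilon)\|^2+2\langle Q_j(w+\varepsilon),\bar\xi\rangle-W_j .
$$
Let $a_j=\|Q_jw\|$ and $A_j=\langle Q_jw,\bar\xi-\varepsilon\rangle/a_j$, with $A_j=0$ if $a_j=0$. Expanding, and using $-a_j^2+2a_jA_j=A_j^2-(a_j-A_j)^2$, we get
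$$
T_j=\|s\|^2+2\langle s,\varepsilon\rangle-(a_j-A_j)^2+\rho_j,\qquad
\rho_j=A_j^2+\|\Pi_j\varepsilon\|^2+2\langle\varepsilon,Q_j\bar\xi\rangle-W_j .
$$
Let $\Gamma_0$ and $\rho$ be the averages over $j$ of $(a_j-A_j)^2$ and $\rho_j$.

*Step 3: moments.* Condition on $x_1,\dots,x_L$. Then $A_j$ is centered, and
$$
\mathrm EA_j^2\le\frac{h_j}L+\frac1n,\qquad
\mathrm E\|\Pi_j\varepsilon\|^2\le\frac jn,\qquad
\mathrm E\langle\varepsilon,Q_j\bar\xi\rangle^2\le\frac1{nL}.
$$
The variable $W_j$ is a degenerate U-statistic, so
$$
\mathrm EW_j^2=\frac{2\|Q_j\Sigma Q_j\|_F^2}{L(L-1)}\le\frac{4h_j^2}{L^2}.
$$
Now average over $j$, and use (A.1) and $n\ge L^{5/2}$. The average of $\mathrm EA_j^2$ is at most $2L^{-3/2}$. Since $a_j\le\|w\|$, this gives the bound on $\mathrm E\Gamma_0$. Also
$$
\mathrm E|\rho|\le3L^{-3/2}+\frac{L+1}{2n}+\frac2{\sqrt{nL}}\le6L^{-3/2}.
$$

*Step 4: fitted values.* The vector $\hat s-s$ is the average over $j$ of $Q_j(\bar\xi-w)+\Pi_j\varepsilon$. Each such term has squared norm at most
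$$
2a_j^2+2\|\bar\xi\|^2+\|\Pi_j\varepsilon\|^2\le4(a_j-A_j)^2+\big\{4A_j^2+2\|\bar\xi\|^2+\|\Pi_j\varepsilon\|^2\big\}.
$$
Let $\zeta$ be the average of the braces. Its mean is at most $9L^{-3/2}+2/L\le11/L$. The claim follows by convexity. ∎

### Proof of Theorem 3.1

Condition on the covariates of the main sample. Apply Lemma A.1 with the inner product $\langle\cdot,\cdot\rangle_n$, $u=U$, $s=s_0$, $x_l=S_l$ and $\sigma=1$. Averaging over the covariates gives $\mathrm E\|s-\mu\|_n^2=b^2$. With $\varepsilon=U-s_0$, direct expansion shows
$$
\|s_0\|_n^2+2\langle s_0,\varepsilon\rangle_n-(\mathbb E_nU)^2=V+\mathbb E_n\psi-(\mathbb E_nU-\tau)^2 . \tag{A.2}
$$
Set $\Gamma=\Gamma_0+(\mathbb E_nU-\tau)^2$. The last term has mean at most $1/n\le L^{-3/2}$, which proves the expansion.

Next, $\psi=2(s_0-\tau)\varepsilon+(s_0-\tau)^2-V$ and $|s_0-\tau|\le2$, so
$$
\mathrm E\psi=0,\qquad \mathrm E\psi^2\le4V+4V\le8. \tag{A.3}
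$$
The risk bound follows from (A.3) and $L^{-3/2}\le C\{(k/n)^{3/2}+n^{-3/5}\}$. ∎

### Proof of Theorem 3.2

Let $\Delta=s_0-S^0$ and $\varepsilon=U-s_0$. Condition on $S^0$ and the main-sample covariates, and apply Lemma A.1 in $(\mathbb R^q)^n$ to each of $T_\pm$ with $\sigma=2$. Here $s=B_\pm\Delta$, $s-\mu=B_\pm(s_0-\bar S)$ and $\|B_\pm\|\le1$. Therefore
$$
\tfrac12(T_+-T_-)=\mathbb E_n\big[\tfrac12\Delta'G\Delta+\Delta'G\varepsilon\big]+\rho',\qquad \mathrm E|\rho'|\le b^2+32L^{-3/2}.
$$
Suppressing the argument $Z$, we obtain
$$
\hat\theta=\mathbb E_n\big[\Psi(S^0)+\nabla\Psi(S^0)'\Delta+\tfrac12\Delta'G\Delta\big]
+\mathbb E_n\big[(\nabla\Psi(S^0)+G\Delta)'\varepsilon\big]+\rho' .
$$
By Taylor's theorem, the first average is within $\mathbb E_n|\Delta|^3/6$ of $\mathbb E_n\Psi(s_0)$. Also $|\nabla\Psi(S^0)+G\Delta-\nabla\Psi(s_0)|\le|\Delta|^2/2$. The $\varepsilon_i$ are conditionally independent and centered, and $|\Delta|\le2$. So the second average differs from $\mathbb E_n[\nabla\Psi(s_0)'\varepsilon]$ by a variable with root mean square at most
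$$
\big\{\mathrm E|\Delta|^4/(4n)\big\}^{1/2}\le\mathrm E|\Delta|^3+1/n .
$$
It remains to bound $\mathrm E|\Delta|^3$. For each $z$, the vector $S^0(z)-\bar S(z)$ is an average of $L$ independent centered vectors of norm at most $2$, so its fourth moment is at most $48/L^2$. Hence
$$
\mathrm E|\Delta|^3\le4\,\mathrm E|s_0-\bar S|^3+4\,(48/L^2)^{3/4}\le8b^2+CL^{-3/2}.
$$
This proves the inequality. The oracle estimator is an average of bounded i.i.d. variables with mean $\theta$, which gives the other claims. ∎

### Proof of Theorem 3.3

We specify the law of $(U,Z)$ with $U\in\{-1,1\}$. To obtain an experiment, let $D$ be an independent fair coin and set $Y(1)=-Y(0)=U/2$. The signal is then $U$. It suffices to treat each term of the bounds separately and take the instance for the largest. We bound maximum risk from below by Bayes risk.

*The main construction.* Let $M=\lceil2n/k\rceil$ and $\pi=1/(2k)$. Put $\kappa=1-(1-\pi)^k$, which lies in $[1/3,1/2]$. Let $N$ be a large integer. Below, $o(1)$ refers to $N\to\infty$ with $n$ and $k$ fixed, uniformly over procedures.

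A law in $\mathcal P$ is indexed by bits $\omega_1,\dots,\omega_M\in\{0,1\}$ and vectors $x_1,\dots,x_M\in\{-1,1\}^N$. Under the prior these are independent and uniform. Units are of two kinds.

- With probability $\pi$ a unit is *special*. Its covariate is $(j,\omega_jx_j)$ with $j$ uniform on $\{1,\dots,M\}$, and its CATE is zero.
- Otherwise the unit is *ordinary*. Its covariate $t$ is uniform on $\{1,\dots,N\}$, and
$$
s_0(t)=\frac\kappa M\sum_{j=1}^M\omega_jx_j(t).
$$

The learner finds the first special unit in its block and returns the function $\omega_jx_j$ that it carries, extended by zero to special covariates. If there is no special unit, it returns zero. Its mean is exactly $s_0$, so its bias is zero throughout $\mathcal P$.

Let $J$ be the set of indices $j$ that appear in none of the $2n$ observations. It is independent of $(\omega,x)$, and $\mathrm E|J|\ge M-n/k\ge M/2$. On ordinary covariates write $s_0=s'+s''$, where $s''$ collects the terms with $j\in J$. The function $s'$ is determined by the observed covariates.

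*The term $(k/n)^{3/2}$.* By the law of large numbers over $t$,
$$
\mathrm E\Big|V-\frac{(1-\pi)\kappa^2}{M^2}\sum_j\omega_j\Big|=o(1).
$$
With probability $1-o(1)$ the ordinary units have distinct covariates $t_i$. Condition on any such configuration of covariates and on $(\omega_j)_{j\in J}$. The variables $s''(t_i)$ are then independent and centered. Hence the signals of the ordinary units are independent signs with means $s'(t_i)$, and this law does not involve $(\omega_j)_{j\in J}$. Given the data, these bits are therefore still independent and uniform.

A Binomial$(|J|,1/2)$ variable has mean absolute deviation at least $c_1\sqrt{|J|}$ from every constant, for an absolute $c_1>0$. Moreover $\mathrm E\sqrt{|J|}\ge\mathrm E|J|/\sqrt M\ge\sqrt M/2$. Thus
$$
\mathrm E|\tilde V-V|\ge\tfrac12c_1(1-\pi)\kappa^2M^{-3/2}-o(1)\ge c\,(k/n)^{3/2}
$$
for $N$ large.

*The term $k/n$.* Let $\|\cdot\|_N$ be the normalized Euclidean norm on ordinary covariates. Let $\Pi$ project onto the span of $1$, $\tilde S$ and $s'$. By (2.1),
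$$
V-\Lambda(\tilde S)\ge(1-\pi)\big\{\|s''\|_N^2-\|\Pi s''\|_N^2\big\}.
$$
We have $\mathrm E\|s''\|_N^2=\kappa^2\mathrm E|J|/(2M^2)\ge\kappa^2/(4M)$.

Split $s''$ into its parts on sampled and unsampled covariates. The first has squared norm at most $2n/N$. Given the data and $\omega$, the second has independent centered entries bounded by one, and $\Pi$ has rank at most three. Hence
$$
\mathrm E\|\Pi s''\|_N^2\le2(2n+3)/N=o(1),
$$
and $\mathrm E[V-\Lambda(\tilde S)]\ge ck/n$ for $N$ large.

*The term $b^2$.* Let all units be ordinary and let the learner return zero. Take $s_0=b\,\omega_1x_1$, so the bias is at most $b$. When the covariates are distinct, the data are independent of $\omega_1$, while $\mathrm E|V-\omega_1b^2|=o(1)$. So $\mathrm E|\tilde V-V|\ge b^2/2-o(1)$. The projection argument with $s''=s_0$ gives the same bound for $\mathrm E[V-\Lambda(\tilde S)]$.

*The term $n^{-1/2}$.* Let $Z$ be a fair sign and $s_0(Z)=\vartheta Z$, so that $V=\vartheta^2$. The learner $z\mapsto U_1Z_1z$ is unbiased. For $\vartheta=1/2$ and $\vartheta=1/2+1/(10\sqrt n)$, the Kullback–Leibler divergence between the laws of the data is below $1/10$. The two-point method gives the bound $cn^{-1/2}$. ∎

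## Appendix B. Proofs for Section 4

### Proof of Theorem 4.1

(i) By (A.3) and Chebyshev's inequality, $\mathrm P(\mathbb E_n\psi>4/\sqrt{\alpha n})\le\alpha/2$. By Markov's inequality, $\mathrm P(\rho>2r/\alpha)\le\alpha/2$. Coverage follows because $\Gamma\ge0$. The bound on the shortfall follows by taking absolute values in (2.2).

(ii) The terms that define $\hat\sigma$ differ from $\psi_i+V$ by at most $4|\mathbb E_nU-\tau|+4|\hat s_i-s_0(Z_i)|$. Since $\psi$ is bounded and $e\to0$, the second part of (2.2) gives
$$
|\hat\sigma-\sigma_\psi|\le12\sqrt\Gamma+o_P(1). \tag{B.1}
$$
Therefore
$$
\sqrt n(\hat V-V)-z\max(\hat\sigma,c_0)\le\sqrt n\,\mathbb E_n\psi-z\max(\sigma_\psi,c_0)+\big\{12z\sqrt\Gamma-\sqrt n\,\Gamma\big\}+o_P(1).
$$
The term in braces is at most $36z^2/\sqrt n$, whatever the value of $\Gamma$. Along any subsequence on which $\sigma_\psi\to\sigma$, the central limit theorem for bounded arrays gives $\sqrt n\,\mathbb E_n\psi\Rightarrow N(0,\sigma^2)$. The limiting probability of noncoverage is thus at most $\mathrm P\{N(0,\sigma^2)\ge z\max(\sigma,c_0)\}\le\alpha$.

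(iii) Now $\Gamma=o_P(n^{-1/2})$, and the claims follow from (2.2) and (B.1). ∎

## Appendix C. Proofs for Section 5

### Proof of Lemma 5.1

Write $G_\lambda=\gamma\mathbf K+\operatorname{diag}\lambda$. On the nonempty open convex set where $G_\lambda\succ0$, the objective equals $\operatorname{tr}G_\lambda-\log\det G_\lambda$ up to a constant. It is strictly convex and has compact sublevel sets. So it has a unique stationary point, which is its minimizer. The first-order conditions are $(G_\lambda^{-1})_{ii}=1$.

Every positive definite matrix $G$ satisfies $G_{ii}(G^{-1})_{ii}\ge1$. Hence $\gamma+\lambda_i\ge(G_\lambda)_{ii}\ge1$. ∎

### Proof of Theorem 5.1

Condition on the covariates. By Lemma 5.1,
$$
0\prec R\preceq\{\gamma\mathbf K+(1-\gamma)I\}^{-1}\preceq(1-\gamma)^{-1}I\preceq2I .
$$
Since $\operatorname{tr}R=n$,
$$
\|I-R\|_F^2=\operatorname{tr}R^2-n\le\frac n{1-\gamma}-n\le2\gamma n . \tag{C.1}
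$$
Let $a^2=\langle s_0,Rs_0\rangle_n$. The variational formula for kernel ridge regression gives
$$
a^2\le\big\langle s_0,\{\gamma\mathbf K+(1-\gamma)I\}^{-1}s_0\big\rangle_n
=\min_f\Big\{\frac{\|s_0-f\|_n^2}{1-\gamma}+\frac{\|f\|_K^2}{\gamma n}\Big\}. \tag{C.2}
$$
Put $\varepsilon=U-s_0$ and $A=-\langle Rs_0,\varepsilon\rangle_n/a$, with $A=0$ if $a=0$. Since $\|Rs_0\|_n^2\le2a^2$, the variable $A$ is centered with $\mathrm EA^2\le2/n$. Expanding,
$$
\langle U,\hat s\rangle_n=\|s_0\|_n^2+2\langle s_0,\varepsilon\rangle_n-(a-A)^2+\rho,\qquad
\rho=A^2+\langle\varepsilon,(I-R)\varepsilon\rangle_n .
$$
The matrix $I-R$ has zero diagonal. So the last term is centered, and by (C.1) its variance is at most $2\|I-R\|_F^2/n^2\le4\gamma/n$. This gives $r$.

Set $\Gamma=(a-A)^2+(\mathbb E_nU-\tau)^2$ and use (A.2). Averaging (C.2) over the covariates for each fixed $f$ gives $g$.

Finally, $\hat s-s_0=-Rs_0+(I-R)\varepsilon$, so
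$$
\|\hat s-s_0\|_n^2\le4a^2+2\|(I-R)\varepsilon\|_n^2\le8\Gamma+\big\{8A^2+2\|(I-R)\varepsilon\|_n^2\big\}.
$$
By (C.1), the term in braces has mean at most $16/n+4\gamma$. ∎

### Proof of Theorem 5.2

Let $N=\lfloor2\sqrt{mn}\rfloor\ge8$ and $a^2=N/(4n)\le1$. Let $Z$ be uniform on $\{1,\dots,N\}$, with $K(z,z')=1\{z=z'\}$ and $U\in\{-1,1\}$. Take $s_0(j)=a\omega_j$, where the $\omega_j$ are independent fair signs under the prior. Then $\|s_0\|_K^2=Na^2\le m$ and $\mathrm EV=a^2(1-1/N)$.

Given the data, the $\omega_j$ are independent. Suppose cell $j$ contains $\nu$ observations, with likelihoods $p_\pm$ under $\omega_j=\pm1$. Then the expected squared posterior mean of $\omega_j$ is
$$
\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2=2\{1-(1-a^2)^{\nu/2}\}\le2\nu a^2 .
$$
Since $\mathrm E\nu=n/N$, this is at most $1/2$ on average.

The quantity $\Lambda(\tilde S)$ is the squared inner product of $s_0$ with a data-dependent function of norm at most one. Splitting $s_0$ into its posterior mean and the remainder gives $\mathrm E\Lambda(\tilde S)\le a^2/2+a^2/N$. Hence
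$$
\mathrm E[V-\Lambda(\tilde S)]\ge a^2\Big(\frac12-\frac2N\Big)\ge\frac{a^2}4\ge\frac1{16}\sqrt{\frac mn}. \qquad ∎
$$

### Proof of Corollary 5.1

For $j\ge0$, partition $[0,1]^d$ into dyadic cubes of side $2^{-j}$. Let $\phi_j(z)$ have one block of coordinates for each cube. The block of the cube containing $z$, with corner $z_0$, lists the monomials of degree at most $d$ in $2^j(z-z_0)$. The other blocks are zero. Define
$$
K(z,z')=c_d\sum_{j\ge0}(j+1)^{-2}\phi_j(z)'\phi_j(z'),
$$
with $c_d>0$ small enough that $K(z,z)\le1$.

Let $f_j$ be the piecewise Taylor polynomial of $s_0$ at level $j$, and let $f_{-1}=0$. Then $\|f_j-s_0\|_\infty\le C2^{-j\beta}$. By equivalence of norms on polynomials of bounded degree, $f_j-f_{j-1}=\eta_j'\phi_j$ for a vector with $|\eta_j|^2\le C2^{j(d-2\beta)}$. Therefore
$$
\|f_J\|_K^2\le C\sum_{j\le J}(j+1)^22^{j(d-2\beta)}\le C(J+1)^32^{J(d-2\beta)} .
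$$
Choosing $2^{Jd}\asymp n$ and $f=f_J$ in Theorem 5.1 gives the bound on $g$. It is $o(n^{-1/2})$ when $\beta>d/4$. A Hölder ball of order above $d/2$ is contained in one of order $d/2$, which covers the remaining cases. ∎
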